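\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,section]{algorithm}
\usepackage{algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{trace}}
\newcommand{\sr}{\mathsf{sr}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}
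\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSigma}{\mathbf{\Sigma}}\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\hA}{\widehat{\mathbf{A}}}\newcommand{\hB}{\widehat{\mathbf{B}}}

\title{Optimal Column Counts for the Gram Matrix:\\
From Stable Rank Bounds to Exact Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a real matrix $\bA$ with singular values $\sigma_1\geq\sigma_2\geq\cdots$,
we determine how many weighted outer products of columns it takes to
approximate $\bA\bA^T$ with two-norm relative error $\epsilon\leq 1/4$. For
every choice of singular values, and in the worst case over the singular
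vectors, the number is
$$\sum_{i}\ \max_{j}\ \min\left\{j,\ \frac{\sigma_i^2\,\sigma_j^2}{\epsilon^2\,\sigma_1^4}\right\}$$
up to absolute constants. This expression never exceeds the bound
$\sr(\bA)/\epsilon^2$ from spectral sparsification, or the bound $\rank(\bA)^2$
from exact computation, and it can be much smaller than both. For instance,
if $\sigma_j=j^{-s}$ with $s>1/2$, then the optimal error from $c$ columns is of
order $c^{-s}$ instead of $c^{-1/2}$. The upper bound is attained by a
polynomial-time randomized algorithm whose weights are non-negative and
unbiased, and whose error bound holds with probability one. The lower bound
persists for negative weights and for outer products of different columns.
We obtain the corresponding result for general products $\bA\bB^T$, and an
application to the discretization of $L_2$ norms in reproducing kernel
Hilbert spaces.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 68W20, 65F55, 15A18, 65C05, 65D32

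\section{Introduction}
Suppose the singular values of a real matrix
$\bA=\begin{pmatrix}A_1&\cdots&A_n\end{pmatrix}$ are known. How many columns must
be kept so that a weighted sum of their outer products is within a prescribed
distance of $\bA\bA^T$? We answer this with a single formula, which is correct
up to absolute constants for all singular values and all relative accuracies
$\epsilon\leq 1/4$.

We explain the problem (Section~\ref{s_mot}), summarize the results
(Section~\ref{s_over}), relate them to earlier work (Section~\ref{s_lit}),
and fix the notation (Section~\ref{s_not}).

\subsection{Motivation}\label{s_mot}
Holodnak and Ipsen \cite{HI} study approximations
$$\bX=\bA\bW\bA^T=\sum_{t=1}^n w_t\,A_tA_t^T,\qquad
\bW=\diag\begin{pmatrix}w_1&\cdots&w_n\end{pmatrix},$$
with only $c\ll n$ non-zero weights, and they do so from two ends. At one end,
they characterize when $\bX=\bA\bA^T$ holds exactly. At the other end, they show
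that the Monte Carlo algorithm of \cite{DKM} reaches a two-norm relative error
$\epsilon$ with about $\sr(\bA)/\epsilon^2$ columns, apart from a logarithm.
Here $\sr(\bA)$ is the stable rank. A more careful selection removes the
logarithm \cite{CNW}.

The two ends do not meet. By Carath\'eodory's theorem, $k(k+1)/2$ columns always
suffice for exact computation, where $k=\rank(\bA)$. In contrast,
$\sr(\bA)/\epsilon^2$ is unbounded as $\epsilon\to0$. Moreover, neither quantity
registers how fast the singular values decay, once the rank is large and
the stable rank is bounded.

The following heuristic shows how to combine the two mechanisms. Put
$\lambda_i=\sigma_i^2/\sigma_1^2$, and express $\bX-\bA\bA^T$ in the basis of left
singular vectors. Forcing the first $j-1$ elements of row $i$ to vanish amounts
to $j-1$ linear equations for the weights, and should cost $j-1$ columns.
Approximating the remainder of the row should cost $\lambda_i\lambda_j/\epsilon^2$
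columns. Each row can pick its own cutoff $j$ to balance the two costs.
We prove that the costs of the rows simply add, without any logarithmic loss,
and that in the worst case no method does better.

\subsection{Contributions and Overview}\label{s_over}
The results are listed below. Their proofs are collected in Section~\ref{s_proofs}.

\subsubsection{The Gram index (Section~\ref{s_index})}
We introduce the quantity
$$h(\lambda,\epsilon)\equiv\sum_{i=1}^k\ \max_{1\leq j\leq k}\
\min\left\{j,\ \frac{\lambda_i\lambda_j}{\epsilon^2}\right\}
\ \leq\ \min\left\{k^2,\ \frac{\sr(\bA)}{\epsilon^2}\right\}.$$
For large $k$, it is of order $\epsilon^{-1/s}$ if the singular values decay like
$j^{-s}$ with $s>1/2$, and of order $\ln^2(1/\epsilon)$ if they decay geometrically.

\subsubsection{A randomized algorithm for the weights (Section~\ref{s_alg})}
A single sparse, unbiased weight vector can satisfy linear equations and at the
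same time approximate many sums of positive semi-definite matrices, each
to its own accuracy. The number of non-zero weights is bounded by a constant
times the sum of the individual costs, and these do not involve matrix
dimensions (Theorem~\ref{t_sim}).

\subsubsection{The optimal number of columns (Sections \ref{s_main} and~\ref{s_free})}
The main result consists of the first two items.
\begin{itemize}
\item For every matrix $\bA$, the relative error $\epsilon$ is attained with
$\mathcal{O}(h(\lambda,\epsilon))$ columns and positive weights (Theorem~\ref{t_upper}).
\item For every $\lambda$ and every $\epsilon\leq1/4$, some matrix with these singular
values requires $\Omega(h(\lambda,\epsilon))$ outer products. This remains true if the
weights can be negative and mixed products $A_sA_t^T$ are permitted
(Theorem~\ref{t_lower}).
\item If the selected columns can be coupled by a dense matrix $\bW$, then
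the optimal number of columns is obtained by keeping only $j=1$ in the formula
(Theorem~\ref{t_free}).
\end{itemize}
Our subject is the number of columns, which matters when the columns are data
points to be stored or nodes of a quadrature rule. The algorithm runs in
polynomial time but is slower than forming $\bA\bA^T$. The constants are explicit
but large, and we have not tried to optimize them.

\subsubsection{General products and covariance operators (Section~\ref{s_ext})}
Matching bounds also hold for $\bA\bB^T$, in terms of the singular values of both
factors (Theorem~\ref{t_prod}). The upper bound carries over to
infinite dimensions, and yields rules with positive weights for the $L_2$ norm on
any separable reproducing kernel Hilbert space of finite trace
(Corollary~\ref{c_hilbert}).

\subsection{Literature Review}\label{s_lit}
We discuss earlier column counts, the origins of our algorithm, and related
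results in approximation theory.

\subsubsection{Gram matrix approximations}
Table~\ref{tt_lit} lists upper bounds that hold for all matrices. To our
knowledge, the best among the known bounds of this kind is the minimum of the
Carath\'eodory bound and the bound of Cohen, Nelson and Woodruff \cite{CNW}, which
also covers products $\bA\bB^T$. The lower bounds that accompany these results
\cite{BSS,CNW} come from matrices whose non-zero singular values are all equal,
such as the incidence matrix of the complete graph. We know of no earlier matching
bounds for general singular values. Optimal weights for a given set of columns,
in the Frobenius norm, are derived in \cite{BW} and \cite[Section 2.1]{HI}.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
Order of \# columns & Method & Reference\\ \hline
$k^2$ & Carath\'eodory elimination (exact) & see \cite{MJF}\\ \hline
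$\sr(\bA)\ln(4\,\sr(\bA)/\delta)/\epsilon^2$ & independent sampling
 & \cite[Theorem 4.2]{HI}, cf.\ \cite{RV}\\ \hline
$k/\epsilon^2$ & barrier method & \cite{BSS}\\ \hline
$\sr(\bA)/\epsilon^2$ & barrier method & \cite{CNW}\\ \hline
$h(\lambda,\epsilon)$ & Algorithm~\ref{alg} & Theorem~\ref{t_upper}\\ \hline
\end{tabular}
\end{center}
\caption{Number of columns that suffice for
$\|\bX-\bA\bA^T\|_2\leq\epsilon\|\bA\bA^T\|_2$, where $k=\rank(\bA)$. The second
bound has failure probability $\delta$.}\label{tt_lit}
\end{table}

\subsubsection{Sparsification with linear constraints}
The ingredients of our algorithm are known. Moving barriers are due to Batson,
Spielman and Srivastava \cite{BSS}, and sparsification by rounds of partial
coloring is due to Reis and Rothvoss \cite{RR}. Linear constraints were added
in \cite{JRT} and \cite[Theorem 1.2]{LWZ}, and more recently by Friedland
\cite[Theorem 3.1]{Fr}. From \cite{Fr} and \cite[Appendix G]{Circ} we take the
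idea of eliminating one coordinate per step, along a direction found by
averaging. The unbiased step to the boundary of a cube is that of the cube method
in survey sampling \cite{DT}.

These constrained sparsification bounds are expressed in terms of the dimension or
the rank. Theorem~\ref{t_sim} is a variant in terms of traces, for many sums with
different accuracies. What is new is mainly the decomposition of the
error matrix to which it is applied (Section~\ref{s_pupper}), and the fact that this
decomposition is optimal (Section~\ref{s_plower}).

\subsubsection{Quadrature and discretization of norms}
For the recovery of functions from a reproducing kernel Hilbert space, and hence for
linear quadrature, the worst case for given singular values was settled by
Dolbeault, Krieg and Ullrich \cite{DKU}. See \cite{CDKU} for a constructive
version and \cite{HKNV} for lower bounds. The Gram matrix poses the quadratic
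version of this problem, namely Temlyakov's discretization of the $L_2$ norm with
absolute error \cite{Te}. The general bounds in \cite{MU,Te} decay no faster than
$c^{-1/2}$. The faster rates in \cite{Te} are for classes that are, up to a constant,
closed under multiplication. Corollary~\ref{c_hilbert} needs no such structure.

\subsection{Notation}\label{s_not}
Matrices are real and in bold face. Column $t$ of $\bA$ is $A_t$, the canonical
vectors are $e_i$, and $\one$ is the vector of all ones. The submatrix with row
indices $I$ and column indices $J$ is $\bA(I,J)$. We write $\bY\preceq\bZ$ if
$\bZ-\bY$ is positive semi-definite, and scalar functions act on symmetric matrices
through their eigenvalues. Arithmetic is exact.

Let $\bA\neq\mathbf{0}$ have rank $k$, thin SVD $\bA=\bU\bSigma\bV^T$, and singular
values $\sigma_1\geq\cdots\geq\sigma_k>0$. The \emph{profile} of $\bA$ is the
vector $\lambda$ with elements $\lambda_i\equiv\sigma_i^2/\sigma_1^2$. Thus a
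profile is any vector with $1=\lambda_1\geq\cdots\geq\lambda_k>0$. We set
$\bLambda\equiv\diag(\lambda)$. The stable rank is
$\sr(\bA)=\lambda_1+\cdots+\lambda_k$.

\section{The Gram index}\label{s_index}
We define the quantity that governs the number of columns (Section~\ref{s_def}),
and evaluate it for common profiles (Section~\ref{s_ex}).

\subsection{Definition and basic properties}\label{s_def}
With general products in mind, we allow two profiles.

\begin{definition}
For profiles $\lambda\in\R^k$ and $\mu\in\R^l$, and $\epsilon>0$, let
$$h(\lambda,\mu,\epsilon)\equiv\sum_{i=1}^k\max_{1\leq j\leq l}
\min\left\{j,\frac{\lambda_i\mu_j}{\epsilon^2}\right\},\qquad
g(\lambda,\epsilon)\equiv\sum_{i=1}^k\min\left\{1,\frac{\lambda_i}{\epsilon^2}\right\},$$
and $\mathcal{P}(\lambda,\mu,\epsilon)\equiv\{(i,j):\ \lambda_i\mu_j\geq j\,\epsilon^2\}$.
The \emph{Gram index} is $h(\lambda,\epsilon)\equiv h(\lambda,\lambda,\epsilon)$.
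\end{definition}

The next lemma shows that the index is insensitive to constant factors in
$\epsilon$, that it is dominated by the earlier bounds, and that it essentially
counts the pairs in $\mathcal{P}$ plus the effective dimension $g$.

\begin{lemma}\label{l_index}
For all profiles $\lambda\in\R^k$, $\mu\in\R^l$ and all $\epsilon>0$:
\begin{enumerate}
\item $h(\lambda,\mu,\epsilon/\theta)\leq\theta^2\,h(\lambda,\mu,\epsilon)$ for $\theta\geq1$.
\item $h(\lambda,\epsilon)\leq\min\{k^2,\ \sum_i\lambda_i/\epsilon^2\}$, and
$h(\lambda,\epsilon)=k^2$ for $\epsilon\leq\lambda_k/\sqrt{k}$.
\item $\max\{|\mathcal{P}(\lambda,\mu,\epsilon)|,\ g(\lambda,\epsilon)\}\leq
h(\lambda,\mu,\epsilon)\leq|\mathcal{P}(\lambda,\mu,\epsilon)|+g(\lambda,\epsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Section~\ref{s_pindex}. \end{proof}

\subsection{Examples}\label{s_ex}
Let $0<\epsilon\leq1/4$.

\begin{example}[Orthonormal rows]
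If all $\lambda_i=1$, then $h(\lambda,\epsilon)=k\min\{k,1/\epsilon^2\}$. Here the
earlier bounds are already optimal.
\end{example}

\begin{example}[Polynomial decay]\label{x_poly}
Let $\sigma_i=i^{-s}$ with $s>1/2$, and $k\geq N\equiv\epsilon^{-1/s}$. A minimum is
at most a weighted geometric mean, so
$\min\{j,zj^{-2s}\}\leq\min\{z,z^{1/(2s+1)}\}$ for $z>0$ and $j\geq 1$. With
$z=(N/i)^{2s}$ this gives
$$\lfloor N\rfloor\leq g(\lambda,\epsilon)\leq h(\lambda,\epsilon)\leq
\int_0^N(N/x)^{\frac{2s}{2s+1}}\,dx+\int_N^\infty(N/x)^{2s}\,dx
=\left(2s+1+\frac{1}{2s-1}\right)N.$$
\end{example}

\begin{example}[Geometric decay]
Let $\sigma_i=e^{-(i-1)}$, $L\equiv\ln(1/\epsilon)$ and $k\geq L+1$. Then
$L\leq g(\lambda,\epsilon)\leq L+3$. The set $\mathcal{P}(\lambda,\lambda,\epsilon)$ contains all
pairs with $i,j\leq1+L/4$, and only pairs with $i,j\leq 1+L$. Hence
$h(\lambda,\epsilon)$ is of order $L^2$.
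\end{example}

\section{A randomized algorithm for the weights}\label{s_alg}
We describe the algorithm (Section~\ref{s_thealg}) and state its guarantee
(Section~\ref{s_guar}).

\subsection{The algorithm}\label{s_thealg}
The input consists of a $q\times n$ matrix $\bL$, and finitely many \emph{families}
indexed by $\ell$. Family $\ell$ is a list of symmetric positive semi-definite
matrices $\bM_{\ell1},\ldots,\bM_{\ell n}$ of a common size, with sum $\bM_\ell$.
We are also given numbers $\omega_\ell$ and $K>0$ with
\begin{equation}\label{e_cost}
\omega_\ell\geq\max\{1,\|\bM_\ell\|_2\},\qquad
\sum_\ell\omega_\ell\,\tr(\bM_\ell)\leq K.
\end{equation}
Every sum is to be approximated with absolute error at most one, so the desired
accuracy is encoded in the scaling of the family. We call
$\omega_\ell\,\tr(\bM_\ell)$ the \emph{cost} of family $\ell$.

Algorithm~\ref{alg} works in rounds. In each round, a random walk in a cube
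sets more than a quarter of the remaining weights to zero. The scalar $u$ is a barrier
for the errors, and enters the choice of direction.

\begin{algorithm}[ht]
\caption{Unbiased weights for several sums and linear equations}\label{alg}
\begin{algorithmic}
\REQUIRE $q\times n$ matrix $\bL$, families $\bM_{\ell t}$, numbers $\omega_\ell$ and $K$ as in (\ref{e_cost})
\ENSURE Weights $w\geq0$ with at most $N_0\equiv\max\{20(q+3),\,10^5K\}$ non-zero elements
\STATE $w=\one$, \ $u=1/2$
\WHILE{$w$ has $N>N_0$ non-zero elements}
\STATE $v=w$, \ $x=0$ \hfill (start of a round)
\WHILE{$\mathcal{F}\equiv\{t:\ v_t>0,\ |x_t|<1\}$ has $F\geq N/4$ elements}
\STATE $u=u+2016\,K/F^2$
\STATE Compute the direction $y$ of Section~\ref{s_psim}, with support in $\mathcal{F}$,
 $\|y\|_\infty=1$, $\one^Ty=0$
\STATE Find the largest $\theta_+,\theta_->0$ with $x+\theta_+y\in[-1,1]^n$ and $x-\theta_-y\in[-1,1]^n$
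\STATE Set $\theta=\theta_+$ with probability $\theta_-/(\theta_++\theta_-)$, and $\theta=-\theta_-$ otherwise
\STATE $x=x+\theta y$, \ and $w_t=v_t(1+x_t)$ for $1\leq t\leq n$
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Error and number of non-zero weights}\label{s_guar}
Randomness serves only to make the weights unbiased. All other
conclusions below hold for every outcome, so always choosing $\theta=\theta_+$ gives a
deterministic algorithm.

\begin{theorem}\label{t_sim}
Under assumption (\ref{e_cost}), Algorithm~\ref{alg} stops after at most $4n$ steps,
each of polynomial cost. Its output $w\geq0$ has at most
$\max\{20(q+3),\,10^5K\}$ non-zero elements, and satisfies
$$\E[w]=\one,\qquad \bL w=\bL\one,\qquad
\Bigl\|\sum_{t=1}^n(w_t-1)\,\bM_{\ell t}\Bigr\|_2\leq1\quad\mbox{for all }\ell.$$
\end{theorem}
\begin{proof} See Section~\ref{s_psim}. \end{proof}

The single family $A_tA_t^T/(\epsilon\|\bA\|_2^2)$ with $\omega=1/\epsilon$ has cost
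$\sr(\bA)/\epsilon^2$, which recovers the bound of \cite{CNW}. To do better, we
apply Theorem~\ref{t_sim} to pieces of the error matrix.

\section{Number of columns for approximation with outer products}\label{s_main}
We show that the Gram index is both an upper bound (Section~\ref{s_ub}) and a lower bound
(Section~\ref{s_lb}) for the number of columns, and compare it with earlier bounds
(Section~\ref{s_comp}). From now on, $C_0\equiv1.2\cdot10^7$.

\subsection{Upper bound}\label{s_ub}
The first bound holds for all singular vectors.

\begin{theorem}\label{t_upper}
Let $\bA\neq\mathbf{0}$ be an $m\times n$ matrix with profile $\lambda$, and let
$0<\epsilon\leq1$. Given the SVD of $\bA$, one can compute in polynomial time a
random diagonal matrix $\bW\succeq\mathbf{0}$ with $\E[\bW]=\bI_n$, such that every outcome
has $\tr(\bW)=n$, has at most $2C_0\,h(\lambda,\epsilon)$ non-zero elements, and satisfies
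$$\frac{\|\bA\bW\bA^T-\bA\bA^T\|_2}{\|\bA\bA^T\|_2}\leq\epsilon.$$
\end{theorem}
\begin{proof} See Section~\ref{s_pupper}. \end{proof}

\subsection{Lower bound}\label{s_lb}
In the second bound, $\bW$ does not have to be diagonal, symmetric or non-negative.
Its non-zero elements count the terms in $\bA\bW\bA^T=\sum_{s,t}W_{st}A_sA_t^T$.

\begin{theorem}\label{t_lower}
For every profile $\lambda$ and every $0<\epsilon\leq1/4$, there is a matrix $\bA$
with profile $\lambda$ such that each matrix $\bW$ with
$$\frac{\|\bA\bW\bA^T-\bA\bA^T\|_2}{\|\bA\bA^T\|_2}\leq\epsilon$$
has at least $h(\lambda,\epsilon)/1400$ non-zero elements.
\end{theorem}
\begin{proof} See Section~\ref{s_plower}. \end{proof}

Hence no bound that is based on singular values alone can improve on
Theorem~\ref{t_upper} by more than an absolute constant. The matrix in
Theorem~\ref{t_lower} depends on $\epsilon$, and matrices with favorable
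right singular vectors can need fewer columns \cite[Section 2.2]{HI}.

\subsection{Comparison}\label{s_comp}
Table~\ref{tt_comp} combines the two theorems with the examples from
Section~\ref{s_ex}. In particular, $\sigma_j\leq\sigma_1j^{-s}$ with $s>1/2$ implies a
relative error $\mathcal{O}(c^{-s})$ from $c$ columns, regardless of the dimensions of
$\bA$, and this rate is optimal.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$\sigma_j$ & $\min\{k^2,\sr(\bA)/\epsilon^2\}$ & Optimal, diagonal $\bW$ & Optimal, dense $\bW$\\ \hline
$1$ & $\min\{k^2,k/\epsilon^2\}$ & $\min\{k^2,k/\epsilon^2\}$ & $k$\\ \hline
$j^{-s}$, $s>1/2$ & $\epsilon^{-2}$ & $\epsilon^{-1/s}$ & $\epsilon^{-1/s}$\\ \hline
$e^{-(j-1)}$ & $\epsilon^{-2}$ & $\ln^2(1/\epsilon)$ & $\ln(1/\epsilon)$\\ \hline
\end{tabular}
\end{center}
\caption{Order of the number of columns. In the last two rows $k$ is large, and
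constants can depend on $s$. The last column is from Theorem~\ref{t_free}.}\label{tt_comp}
\end{table}

A simpler way to exploit decay is to choose $p$ with $\sum_{i>p}\lambda_i$ of order
$\epsilon^2$, and to preserve, by Carath\'eodory's theorem, the trace and the dominant
$p\times p$ block of $\bA\bA^T$. This has the right order for geometric decay. For
polynomial decay, though, it uses $\epsilon^{-4/(2s-1)}$ columns, which is more than the
square of the optimal number.

\begin{remark}[Connection to independent sampling]
The improvement cannot be obtained by tuning the probabilities $p_t>0$ of the Monte Carlo
algorithm in \cite{DKM,HI}. Let $\bA=\bLambda^{1/2}\bV^T$, where $\bV^T$ consists of $k$
rows of a Hadamard matrix scaled to have elements $\pm n^{-1/2}$. The average $\bX$ of $c$
independent samples $A_tA_t^T/p_t$ satisfies
$$\E\bigl[\|\bX-\bA\bA^T\|_2^2\bigr]\geq\E\bigl[\|(\bX-\bA\bA^T)e_1\|_2^2\bigr]
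=\frac1c\Bigl(\sum_{t=1}^n\frac{\sr(\bA)}{n^2p_t}-1\Bigr)\geq\frac{\sr(\bA)-1}{c}.$$
\end{remark}

\section{Number of columns without constraints on $\bW$}\label{s_free}
To see what the restriction to outer products costs, we let a submatrix $\bC$ of
$c$ columns be coupled by an arbitrary $c\times c$ matrix. The best choice in the
Frobenius norm is $\bW_{opt}=\bC^\dagger\bA\bA^T(\bC^\dagger)^T$, where $\bC^\dagger$ is the
Moore-Penrose inverse \cite[Theorem 2.1]{HI}. The upper bound below also follows from
\cite{CNW}, and the lower bound is in the spirit of those for quadrature \cite{HKNV}.
We include both for comparison, and because the lower bound is a step towards
Theorem~\ref{t_lower}.

\begin{theorem}\label{t_free}
Let $\lambda$ be a profile and $0<\epsilon\leq1/4$.
\begin{enumerate}
\item Every $\bA$ with profile $\lambda$ has a submatrix $\bC$ of at most
$C_0\,g(\lambda,\epsilon)$ columns with
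$\|\bC\bW_{opt}\bC^T-\bA\bA^T\|_2\leq\epsilon\|\bA\bA^T\|_2$.
\item For some $\bA$ with profile $\lambda$, each $\bW$ with
$\|\bA\bW\bA^T-\bA\bA^T\|_2\leq\epsilon\|\bA\bA^T\|_2$ has at least
$g(\lambda,\epsilon)/11$ non-zero rows.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{s_pfree}. \end{proof}

\section{General products and covariance operators}\label{s_ext}
We extend the bounds to two different factors (Section~\ref{s_prod}) and to
infinite dimensions (Section~\ref{s_hil}).

\subsection{General products}\label{s_prod}
Each factor contributes one index. For profiles $\lambda$ and $\mu$, abbreviate
$$H(\lambda,\mu,\epsilon)\equiv h(\lambda,\mu,\epsilon)+h(\mu,\lambda,\epsilon),$$
and for matrices $\bA$ and $\bB$ with $n$ columns each, consider the requirement
\begin{equation}\label{e_prod}
\|\bA\bW\bB^T-\bA\bB^T\|_2\leq\epsilon\,\|\bA\|_2\|\bB\|_2.
\end{equation}

\begin{theorem}\label{t_prod}
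Let $\lambda$ and $\mu$ be profiles.
\begin{enumerate}
\item Let $0<\epsilon\leq1$, and let $\bA$ and $\bB$ have profiles $\lambda$ and $\mu$.
Given their SVDs, one can compute in polynomial time a random diagonal matrix
$\bW\succeq\mathbf{0}$ with $\E[\bW]=\bI_n$, such that every outcome has $\tr(\bW)=n$, has at
most $C_0\,H(\lambda,\mu,\epsilon)$ non-zero elements, and satisfies (\ref{e_prod}).
\item Let $0<\epsilon\leq1/4$. There are $\bA$ and $\bB$ with profiles $\lambda$ and $\mu$
such that each $\bW$ that satisfies (\ref{e_prod}) has at least
$H(\lambda,\mu,\epsilon)/1400$ non-zero elements.
\end{enumerate}
\end{theorem}
\begin{proof} See Sections \ref{s_pupper} and~\ref{s_plower}. \end{proof}

If $\bB$ is a single row, then (\ref{e_prod}) is a linear quadrature problem, and
$H$ lies between $g(\lambda,\epsilon)$ and $2g(\lambda,\epsilon)$. This agrees with
the order known from \cite{DKU}.

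\subsection{Covariance operators and discretization of norms}\label{s_hil}
Let $(\Omega,\rho)$ be a probability space, and let $Z$ be a measurable map from $\Omega$
to a separable real Hilbert space $\mathcal{H}$, with $0<\int\|Z\|^2d\rho<\infty$.
The operator $T\equiv\int Z\otimes Z\,d\rho$ has summable eigenvalues
$\sigma_1^2\geq\sigma_2^2\geq\cdots$. With $\lambda_i\equiv\sigma_i^2/\sigma_1^2$, the
series that defines $h(\lambda,\epsilon)$ converges.

\begin{corollary}\label{c_hilbert}
For $0<\epsilon\leq1$ there are $c\leq16\,C_0\,h(\lambda,\epsilon)$ points $x_t\in\Omega$,
and positive weights $w_t$ with sum one, such that
$$\sup_{\|f\|_{\mathcal{H}}\leq1}\ \Bigl|\int\langle f,Z\rangle^2\,d\rho-
\sum_{t=1}^cw_t\,\langle f,Z(x_t)\rangle^2\Bigr|\leq\epsilon\,\sigma_1^2.$$
\end{corollary}
\begin{proof} See Section~\ref{s_philbert}. \end{proof}

If $\mathcal{H}$ is a reproducing kernel Hilbert space and $Z(x)$ represents evaluation at
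$x$, then $\langle f,Z(x)\rangle=f(x)$, and the $\sigma_j$ are the singular values of the
embedding of $\mathcal{H}$ into $L_2(\rho)$. By the computation in Example~\ref{x_poly},
$\sigma_j=\mathcal{O}(j^{-s})$ with $s>1/2$ implies that $c$ points discretize
$\|f\|_{L_2(\rho)}^2$ on the unit ball with error $\mathcal{O}(c^{-s})$. No further
assumption on the domain, the measure or the eigenfunctions is required.

\section{Proofs}\label{s_proofs}
This section contains the proofs for Sections \ref{s_index}--\ref{s_ext}.

\subsection{Proof of Lemma~\ref{l_index}}\label{s_pindex}
Items 1 and 2 hold term by term. For item 3, let $h_i$ be term $i$ of
$h(\lambda,\mu,\epsilon)$. Since $\mu_j/j$ decreases, the indices $j$ with
$(i,j)\in\mathcal{P}$ form an initial segment $\{1,\ldots,d_i\}$, possibly empty.
The choices $j=d_i$ and $j=1$ give $h_i\geq d_i$ and
$h_i\geq\min\{1,\lambda_i/\epsilon^2\}$, which proves the lower bound.

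If $d_i=0$, then $h_i=\lambda_i/\epsilon^2<1$. If $d_i\geq1$, then
$\lambda_i\geq\epsilon^2$, and every $j>d_i$ satisfies
$\lambda_i\mu_j/\epsilon^2\leq\lambda_i\mu_{d_i+1}/\epsilon^2<d_i+1$.
In both cases $h_i\leq d_i+\min\{1,\lambda_i/\epsilon^2\}$.

\subsection{Proof of Theorem~\ref{t_sim}}\label{s_psim}
The direction in Algorithm~\ref{alg} comes from the following lemma.

\begin{lemma}\label{l_dir}
Let $Q(y)=y^T\bQ y$ be a positive semi-definite quadratic form on $\R^F$ with
$\sum_t\sqrt{Q(e_t)}<2$, and let $\mathcal{Y}$ be a subspace of dimension $d\geq4F/5$.
Then one can compute $y\in\mathcal{Y}$ with $\|y\|_\infty=1$ and $Q(y)\leq8/F^2$.
\end{lemma}

\begin{proof}
Choose $\gamma_t>\sqrt{Q(e_t)}$ with $\sum_t\gamma_t=2$. Let $\bD\equiv\diag(\gamma)$, let
$\bP$ be the orthogonal projector onto $\bD\mathcal{Y}$, and set
$y^{(t)}\equiv\bD^{-1}\bP e_t\in\mathcal{Y}$. Then
$$\sum_tQ(y^{(t)})=\tr(\bP\bD^{-1}\bQ\bD^{-1}\bP)\leq\tr(\bD^{-1}\bQ\bD^{-1})\leq F.$$
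From $0\leq P_{tt}\leq1$, $P_{tt}/\gamma_t\leq\|y^{(t)}\|_\infty$ and H\"older's inequality
we get
$$d=\sum_tP_{tt}\leq\sum_t(P_{tt}/\gamma_t)^{2/3}\,\gamma_t^{2/3}
\leq\Bigl(\sum_t\|y^{(t)}\|_\infty^2\Bigr)^{1/3}\,2^{2/3}.$$
Thus $\sum_t\|y^{(t)}\|_\infty^2\geq d^3/4\geq F^3/8$. Some $y^{(t)}\neq0$ therefore
satisfies $Q(y^{(t)})\leq8\|y^{(t)}\|_\infty^2/F^2$, and we normalize it.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t_sim}}

\paragraph{1. Number of steps and size of the barrier}
Every step moves at least one more element of $x$ to $\pm1$, where it stays for the
rest of the round. At the end of a round, let $n_\pm$ be the number of elements equal to
$\pm1$. Then $n_++n_-=N-F$, and $\one^Tx=0$ implies $n_+-n_-\leq F$. Since $F<N/4$, it
follows that $n_->N/4$. Hence each round reduces $N$ by a factor of at least $4/3$, and
there are at most $4n$ steps.

The steps of a round have distinct integers $F\geq N/4$, and $N>N_0\geq60$. So the sum of
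$1/F^2$ over a round is at most $1/(N/4-1)\leq5/N$, and the sum over all rounds is at most
$20/N_0$. The total increase of $u$ is at most $40320\,K/N_0<1/2$. This count applies to
any initial part of a run, hence $1/2\leq u\leq1$ at all times.

\paragraph{2. The invariant}
Set $\bE_\ell(w)\equiv\sum_t(w_t-1)\bM_{\ell t}$, and
$$f(z)\equiv\frac{z^2}{1-z^2},\qquad\varphi(z)\equiv zf'(z)=\frac{2z^2}{(1-z^2)^2},
\qquad|z|<1.$$
For $u>\max_\ell\|\bE_\ell(w)\|_2$ define
$$\Psi(w,u)\equiv\sum_\ell\omega_\ell^2\,\tr\,f(\bE_\ell(w)/u),\qquad
\Gamma(w,u)\equiv-u\,\frac{\partial\Psi}{\partial u}
=\sum_\ell\omega_\ell^2\,\tr\,\varphi(\bE_\ell(w)/u).$$
We show that every step preserves the conditions
\begin{equation}\label{e_inv}
\bL w=\bL\one,\quad\sum_\ell\omega_\ell\,\tr\,\bE_\ell(w)=0,\quad
\max_\ell\|\bE_\ell(w)\|_2<u,\quad\Psi(w,u)\leq K\,(u-\tfrac12).
\end{equation}
They hold initially, when $w=\one$ and $u=1/2$.

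\paragraph{3. Moving the barrier}
Consider a step. Let $\Delta\equiv2016\,K/F^2$, and let $u$ denote the barrier after the
increase, so that (\ref{e_inv}) holds for $(w,u-\Delta)$. Write $\Psi$ and $\Gamma$ for the
values at $(w,u)$. The function $u\mapsto z^2/(u^2-z^2)$ is convex for $u>|z|$. Therefore
$\Psi(w,u-\Delta)\geq\Psi+\Delta\Gamma/u\geq\Psi+\Delta\Gamma$, and
\begin{equation}\label{e_slack}
\Psi\leq K\,(u-\tfrac12)-\Delta\,(K+\Gamma)\leq K/2.
\end{equation}

\paragraph{4. Two trace bounds}
With $v$ the weight vector from the start of the round, set
$$\bR_{\ell t}\equiv v_t\bM_{\ell t}/u,\qquad
\bR_\ell\equiv\sum_t\bR_{\ell t}=(\bM_\ell+\bE_\ell(v))/u,\qquad
\bG_{\ell\pm}\equiv(\bI\mp\bE_\ell(w)/u)^{-1}.$$
The matrices $\bG_{\ell\pm}$ are positive definite. Since $v$ satisfies (\ref{e_inv}) with
a barrier below $u$, and $u\geq 1/2$,
$$\|\bR_\ell\|_2\leq2\omega_\ell+1\leq3\omega_\ell,\qquad
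\sum_\ell\omega_\ell\,\tr(\bR_\ell)\leq2K.$$
Define the non-negative numbers
$$\xi_t\equiv\sum_{\ell,\pm}\omega_\ell\,\tr(\bG_{\ell\pm}\bR_{\ell t}),\qquad
\eta_t\equiv\sum_{\ell,\pm}\omega_\ell\,\tr(\bG_{\ell\pm}^2\bR_{\ell t}).$$
For $|z|<1$ we have
$$\frac1{1-z}+\frac1{1+z}=2+2f(z),\qquad
\frac1{(1-z)^2}+\frac1{(1+z)^2}\leq2+3\varphi(z).$$
Apply these relations to $\bE_\ell(w)/u$, and use
$\tr(\bY\bR_\ell)\leq3\omega_\ell\,\tr(\bY)$ for $\bY\succeq\mathbf{0}$, to obtain
\begin{equation}\label{e_sums}
\sum_t\xi_t\leq4K+6\Psi\leq7K,\qquad\sum_t\eta_t\leq4K+9\Gamma<9(K+\Gamma).
\end{equation}

\paragraph{5. The direction}
For $y$ with support in $\mathcal{F}$, set $\bH_\ell(y)\equiv\sum_ty_t\bR_{\ell t}$ and
$$Q_1(y)\equiv\sum_{\ell,\pm}\omega_\ell^2\,
\bigl\|\bG_{\ell\pm}^{1/2}\bH_\ell(y)\bG_{\ell\pm}^{1/2}\bigr\|_F^2,\qquad
Q_2(y)\equiv\sum_{\ell,\pm}\omega_\ell^2\,
\bigl\|\bG_{\ell\pm}^{1/2}\bH_\ell(y)\bG_{\ell\pm}\bigr\|_F^2.$$
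Split $\bR_{\ell t}=\bR_{\ell t}^{1/2}\bR_{\ell t}^{1/2}$. Submultiplicativity of the
Frobenius norm then gives $Q_1(e_t)\leq\xi_t^2$ and $Q_2(e_t)\leq\xi_t\eta_t$. Hence
$$Q\equiv\frac{Q_1}{49K^2}+\frac{Q_2}{63K(K+\Gamma)}\qquad\mbox{satisfies}\qquad
\sqrt{Q(e_t)}\leq\frac{\xi_t}{7K}+\frac{\eta_t}{9(K+\Gamma)},$$
and $\sum_{t\in\mathcal{F}}\sqrt{Q(e_t)}<2$ by (\ref{e_sums}).
Let $\mathcal{Y}$ consist of the vectors with support in $\mathcal{F}$ that solve the $q+3$
equations
\begin{equation}\label{e_lin}
\begin{aligned}
&\bL\,\diag(v)\,y=0,&&\one^Ty=0,\\
&\sum_\ell\omega_\ell\,\tr\,\bH_\ell(y)=0,\qquad&&
\sum_\ell\omega_\ell^2\,\tr\bigl((\bG_{\ell+}^2-\bG_{\ell-}^2)\bH_\ell(y)\bigr)=0.
\end{aligned}
\end{equation}
Since $F>N_0/4\geq5(q+3)$, we have $\dim\mathcal{Y}\geq4F/5$. The direction in
Algorithm~\ref{alg} is the vector $y\in\mathcal{Y}$ from Lemma~\ref{l_dir}. It satisfies
\begin{equation}\label{e_Q}
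4\,Q_1(y)\leq\frac{1568\,K^2}{F^2}\leq\frac14,\qquad
4\,Q_2(y)\leq\frac{2016\,K(K+\Gamma)}{F^2}=\Delta\,(K+\Gamma),
\end{equation}
where the first bound uses $F>25000\,K$.

\paragraph{6. The step}
From $\|y\|_\infty=1$ follows $|\theta|\leq2$. The new weights
$w'=w+\theta\,\diag(v)\,y$ are non-negative, because $x+\theta y$ lies in the cube. With
$\bH_\ell\equiv\bH_\ell(y)$ we have $\bE_\ell(w')/u=\bE_\ell(w)/u+\theta\bH_\ell$. The two
equations in (\ref{e_inv}) are preserved by (\ref{e_lin}).

Since $\omega_\ell\geq1$, the first bound in (\ref{e_Q}) implies
$\|\theta\,\bG_{\ell\pm}^{1/2}\bH_\ell\bG_{\ell\pm}^{1/2}\|_2\leq1/2$. Therefore
$$\bI\mp\bE_\ell(w')/u=\bG_{\ell\pm}^{-1}\mp\theta\bH_\ell\succeq\tfrac12\bG_{\ell\pm}^{-1}$$
is positive definite for both signs. So $\|\bE_\ell(w')\|_2<u$, and the inverses
$\bG'_{\ell\pm}$ of these matrices satisfy $\bG'_{\ell\pm}\preceq2\bG_{\ell\pm}$.
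Two applications of the resolvent identity give
$$\bG'_{\ell\pm}=\bG_{\ell\pm}\pm\theta\,\bG_{\ell\pm}\bH_\ell\bG_{\ell\pm}
+\theta^2\,\bG_{\ell\pm}\bH_\ell\,\bG'_{\ell\pm}\,\bH_\ell\bG_{\ell\pm}.$$
Insert this into $\Psi(w',u)=\frac12\sum_{\ell,\pm}\omega_\ell^2\,\tr(\bG'_{\ell\pm}-\bI)$.
The terms linear in $\theta$ cancel by the last equation in (\ref{e_lin}). With (\ref{e_Q})
and (\ref{e_slack}) we conclude
$$\Psi(w',u)\leq\Psi+\theta^2Q_2(y)\leq\Psi+\Delta\,(K+\Gamma)\leq K\,(u-\tfrac12).$$

\paragraph{7. Conclusion}
The output satisfies (\ref{e_inv}) with $u\leq1$, and has at most $N_0$ non-zero elements.
In each step $\theta$ has conditional mean zero, and the number of steps is bounded, so
$\E[w]=\one$. A step requires only polynomially many matrix products, inverses and scalar
square roots, and one orthogonal projector.

\subsection{Proof of Theorem~\ref{t_upper} and of item 1 in Theorem~\ref{t_prod}}\label{s_pupper}
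Theorem~\ref{t_upper} is the special case $\bB=\bA$. We first express a rectangular
block of the error as a family.

\begin{lemma}\label{l_rect}
Let $\bY$ and $\bZ$ have $n$ columns, and let $a\geq\|\bY\|_2^2$, $b\geq\|\bZ\|_2^2$ and
$ab\geq1$. There is a family $\bM_1,\ldots,\bM_n$ of cost
$2\,(b\,\|\bY\|_F^2+a\,\|\bZ\|_F^2)$ such that, for all $\bW=\diag(w)$,
$$\|\bY(\bW-\bI)\bZ^T\|_2\leq\Bigl\|\sum_t(w_t-1)\bM_t\Bigr\|_2.$$
\end{lemma}

\begin{proof}
Let $\bM_t$ be the outer product of
$\begin{pmatrix}(b/a)^{1/4}\,Y_t\\ (a/b)^{1/4}\,Z_t\end{pmatrix}$ with itself.
The sum of the $\bM_t$ has two-norm at most $\omega\equiv2\sqrt{ab}$, where $\omega\geq1$,
and trace $\sqrt{b/a}\,\|\bY\|_F^2+\sqrt{a/b}\,\|\bZ\|_F^2$. Finally,
$\bY(\bW-\bI)\bZ^T$ is a submatrix of $\sum_t(w_t-1)\bM_t$.
\end{proof}

\subsubsection*{Proof of item 1 in Theorem~\ref{t_prod}}

\paragraph{1. Change of variables}
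Requirement (\ref{e_prod}) is unchanged if we remove the left singular vector matrices from
$\bA$ and $\bB$, and multiply by positive scalars. So assume that
$$\bA\bA^T=\diag(\alpha_1,\ldots,\alpha_k),\quad\bB\bB^T=\diag(\beta_1,\ldots,\beta_l),
\qquad\alpha_i\equiv2\lambda_i/\epsilon,\quad\beta_j\equiv2\mu_j/\epsilon.$$
Both matrices now have orthogonal rows, and (\ref{e_prod}) reads $\|\bE\|_2\leq2$, where
$\bE\equiv\bA(\bW-\bI)\bB^T$. Set
$$h_i\equiv\max_j\min\{j,\alpha_i\beta_j\},\qquad
h'_j\equiv\max_i\min\{i,\alpha_i\beta_j\},\qquad
S\equiv\sum_ih_i+\sum_jh'_j.$$
By Lemma~\ref{l_index}, $S=H(\lambda,\mu,\epsilon/2)\leq4H(\lambda,\mu,\epsilon)$.

Let $p\leq\min\{k,l\}$ be the largest index with $\alpha_p\beta_p\geq p$. It exists because
$\alpha_1\beta_1\geq1$. For $i,j\leq p$ we have $h_i\geq p$ and $h'_j\geq p$, hence
$2p^2\leq S$. Partition
$$\bE=\begin{pmatrix}\bE_{11}&\bE_{12}\\ \bE_{21}&\bE_{22}\end{pmatrix},
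\qquad\mbox{where }\bE_{11}\mbox{ is }p\times p.$$
We now list equations and families for one application of Theorem~\ref{t_sim}, and record
what they imply for its output $\bW=\diag(w)$. Empty blocks are skipped. Note that a
condition $E_{ij}=0$ is a single homogeneous linear equation for $w-\one$.

\paragraph{2. The leading block}
Impose the $p^2$ equations $\bE_{11}=\mathbf{0}$.

\paragraph{3. The trailing block}
Since $\alpha_p\beta_p\geq p$ and $\alpha_{p+1}\beta_{p+1}<p+1$, continuity yields
$a\in[\alpha_{p+1},\alpha_p]$ and $b\in[\beta_{p+1},\beta_p]$ with $p\leq ab\leq p+1$.
For $i>p$,
$$\alpha_i\,b\leq\min\{p+1,\ \alpha_i\beta_p\}\leq2h_i,$$
and likewise $a\beta_j\leq2h'_j$ for $j>p$. Apply Lemma~\ref{l_rect} to the rows $i>p$ of
$\bA$ and the rows $j>p$ of $\bB$. This gives a family of cost at most $4S$ that ensures
$\|\bE_{22}\|_2\leq1$.

\paragraph{4. The block $\bE_{21}$: equations}
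For $i>p$, the indices $j\leq p$ with $\alpha_i\beta_j\geq j$ form an initial segment
$\{1,\ldots,d_i\}$, where $0\leq d_i\leq h_i$. Impose $E_{ij}=0$ for $j\leq d_i$. If $d_i=p$,
then this row of $\bE_{21}$ vanishes. Otherwise $\alpha_i\beta_{d_i+1}<d_i+1\leq p$, so that
\begin{equation}\label{e_cut}
\alpha_i\,\beta_{d_i+1}\leq\min\{h_i,\ p\}.
\end{equation}
We group these remaining rows by the size of $\beta_j$ at the cutoff. For integers $r$ let
$$I_r\equiv\{i>p:\ d_i<p,\ 4^{r-1}<\beta_{d_i+1}\leq4^r\},\qquad
J_r\equiv\{j\leq p:\ \beta_j\leq4^r\}.$$
The sets $I_r$ are disjoint, and at most $p$ of them are non-empty. In a row $i\in I_r$,
all non-zero elements of $\bE_{21}$ have $j>d_i$, and thus $j\in J_r$.

\paragraph{5. The block $\bE_{21}$: families}
The sets $J_r$ overlap, so errors from different groups could accumulate. To prevent this,
we demand more accuracy in columns where $\beta_j$ is far below $4^r$. For $j\in J_r$ set
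$\pi_{rj}\equiv(\beta_j/4^r)^{1/2}\leq1$. Summing a geometric series shows
\begin{equation}\label{e_geo}
\sum_{r:\ j\in J_r}\pi_{rj}\leq2,\qquad1\leq j\leq p.
\end{equation}
For each non-empty $I_r$, let $\bD_r\equiv\diag(\pi_{rj}^{-1/2})_{j\in J_r}$, and apply
Lemma~\ref{l_rect} with
$$\bY=\bA(I_r,:),\qquad\bZ=\bD_r\,\bB(J_r,:),\qquad a=4^{1-r}p,\qquad b=4^r.$$
To check the assumptions, observe that the rows of $\bY$ are orthogonal with squared norms
$\alpha_i\leq a$, by (\ref{e_cut}). The rows of $\bZ$ are orthogonal with squared norms
$\beta_j/\pi_{rj}=4^r\pi_{rj}\leq b$. Also $ab=4p\geq1$.

By (\ref{e_cut}) we have $4^r\alpha_i\leq4h_i$ for $i\in I_r$. With (\ref{e_geo}), the total
cost of these families is therefore
$$2\sum_{r:\ I_r\neq\emptyset}\Bigl(\sum_{i\in I_r}4^r\alpha_i+4p\sum_{j\in J_r}\pi_{rj}\Bigr)
\leq8\sum_ih_i+16p^2.$$
The families ensure $\|\bE(I_r,J_r)\,\bD_r\|_2\leq1$. For $z\in\R^p$, a second use of
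(\ref{e_geo}) gives
$$\|\bE_{21}z\|_2^2=\sum_{r:\ I_r\neq\emptyset}\|\bE(I_r,J_r)\,z(J_r)\|_2^2
\leq\sum_{r}\sum_{j\in J_r}\pi_{rj}\,z_j^2\leq2\,\|z\|_2^2.$$
Hence $\|\bE_{21}\|_2\leq\sqrt2$.

\paragraph{6. Application of Theorem~\ref{t_sim}}
Treat $\bE_{12}$ in the same way, with the roles of $\bA$ and $\bB$ exchanged, and add the
equation $\one^Tw=n$. The number of equations is
$$q\leq p^2+\sum_{i>p}h_i+\sum_{j>p}h'_j+1\leq S+1,$$
and the total cost is at most $4S+8S+32p^2\leq28S\equiv K$. Since $S\geq2$,
Theorem~\ref{t_sim} produces at most $28\cdot10^5\,S\leq C_0\,H(\lambda,\mu,\epsilon)$
non-zero weights. Bounding each block by its norm yields
$$\|\bE\|_2\leq\left\|\begin{pmatrix}0&\sqrt2\\ \sqrt2&1\end{pmatrix}\right\|_2=2.$$

\subsection{Proof of Theorem~\ref{t_lower} and of item 2 in Theorem~\ref{t_prod}}\label{s_plower}
We first show that it suffices to construct matrices whose singular values are at most the
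prescribed ones (Lemma~\ref{l_pad}). Then we give one construction for the term $g$
(Lemma~\ref{l_star}) and one for the set $\mathcal{P}$ (Lemma~\ref{l_graph}).
A matrix $\hA$ is \emph{dominated} by the profile $\lambda\in\R^k$ if its rank is at most $k$
and $\sigma_i(\hA)^2\leq\lambda_i$ for all its non-zero singular values.

\begin{lemma}\label{l_pad}
Let $\hA$ and $\hB$ have $\hat n$ columns and be dominated by $\lambda\in\R^k$ and
$\mu\in\R^l$. There are $\bA$ and $\bB$ of two-norm one, with profiles $\lambda$ and $\mu$,
such that every $\bW$ and its leading $\hat n\times\hat n$ submatrix $\widehat{\bW}$ satisfy
$$\|\hA(\widehat{\bW}-\bI)\hB^T\|_2\leq\|\bA(\bW-\bI)\bB^T\|_2.$$
If $\hB=\hA$ and $\mu=\lambda$, one can take $\bB=\bA$.
\end{lemma}

\begin{proof}
Append $k+l$ zero columns to $\hA$ and to $\hB$. Let $\bV$ contain $k$ leading orthonormal
right singular vectors of $\begin{pmatrix}\hA&\mathbf{0}\end{pmatrix}$, including null vectors
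if necessary. Set $\bA\equiv\bLambda^{1/2}\bV^T$ and
$\bT_A\equiv\begin{pmatrix}\hA&\mathbf{0}\end{pmatrix}\bV\bLambda^{-1/2}$. The columns of
$\bT_A$ are orthogonal with norms at most one, so $\|\bT_A\|_2\leq1$, and
$\bT_A\bA=\begin{pmatrix}\hA&\mathbf{0}\end{pmatrix}$. Define $\bB$ and $\bT_B$ in the same way.
Then $\hA(\widehat{\bW}-\bI)\hB^T=\bT_A\,\bA(\bW-\bI)\bB^T\,\bT_B^T$.
\end{proof}

\begin{lemma}\label{l_star}
Let $\lambda$ and $\mu$ be profiles and $0<\epsilon\leq1/4$. There are $\bA$ and $\bB$ with
these profiles such that each $\bW$ that satisfies (\ref{e_prod}) has at least
$g(\lambda,\epsilon)/11$ non-zero rows. If $\mu=\lambda$, one can take $\bB=\bA$.
\end{lemma}

\begin{proof}
Abbreviate $g\equiv g(\lambda,\epsilon)\geq1$. If $k=1$, then $g=1$, and Lemma~\ref{l_pad} with
$\hA=\hB=(1)$ shows that $\bW\neq\mathbf{0}$. So let $k\geq2$. Set
$\nu_i\equiv\min\{\lambda_i,\epsilon^2\}$ for $2\leq i\leq k$, and
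$\tau\equiv\sum_{i\geq2}\nu_i=\epsilon^2(g-1)$. Let $\hA$ have the columns
$$\widehat A_i\equiv\sqrt{\nu_i/2}\ \bigl(\tau^{-1/2}e_1+e_i\bigr)\in\R^k,\qquad2\leq i\leq k.$$
Then $\hA^T\hA=\frac12\bigl(vv^T+\diag(\nu_2,\ldots,\nu_k)\bigr)$ for a unit vector $v$. Hence
$\sigma_1(\hA)^2\leq1$, and interlacing gives $\sigma_i(\hA)^2\leq\nu_i/2\leq\lambda_i$ for
$i\geq2$. So $\hA$ is dominated by $\lambda$.

Let $I$ be the set of indices of the non-zero rows of $\widehat{\bW}$, and set
$\theta\equiv|I|/(g-1)$. The vector $z\equiv e_1-\tau^{-1/2}\sum_{i\in I}e_i$ is orthogonal to
$\widehat A_i$ for $i\in I$, so that $z^T\hA\widehat{\bW}=0$. Furthermore,
$$\|z\|_2^2=1+\frac{\theta}{\epsilon^2},\qquad
z^T\hA\hA^Te_1=\sum_{i\notin I}\frac{\nu_i}{2\tau}\geq\frac{1-\theta}{2}.$$
If $\theta\leq1/10$, then
$$\|\hA(\widehat{\bW}-\bI)\hA^Te_1\|_2\geq
\epsilon\,\frac{1-\theta}{2\sqrt{\epsilon^2+\theta}}\geq
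\epsilon\,\frac{9/10}{2\sqrt{1/16+1/10}}>\epsilon.$$
Apply Lemma~\ref{l_pad} with $\hB=\hA$ if $\mu=\lambda$, and otherwise with $\hB=e_1^T\hA$, which
is dominated by every profile. In both cases (\ref{e_prod}) forces $|I|>(g-1)/10$. In
particular $|I|\geq1$, and hence $11\,|I|>g$.
\end{proof}

The second construction is a weighted incidence matrix. It adapts the example of the complete
graph \cite{BSS} to an arbitrary profile.

\begin{lemma}\label{l_graph}
Let $\lambda$ and $\mu$ be profiles, $\epsilon>0$ and $\zeta\equiv6\epsilon$.
\begin{enumerate}
\item Let $\mathcal{E}\equiv\{(i,j)\in\mathcal{P}(\lambda,\lambda,\zeta):\ j<i\}$. There is $\bA$
with profile $\lambda$ such that each $\bW$ that satisfies (\ref{e_prod}) with $\bB=\bA$ has at
least $|\mathcal{E}|/8$ non-zero elements.
\item Let $\mathcal{E}\equiv\mathcal{P}(\lambda,\mu,\zeta)$. There are $\bA$ and $\bB$ with profiles
$\lambda$ and $\mu$ such that each $\bW$ that satisfies (\ref{e_prod}) has at least
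$|\mathcal{E}|/8$ non-zero elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\mathcal{E}\neq\emptyset$, and put $\mu\equiv\lambda$ in item 1. Let $d_i$ be the number
of pairs in $\mathcal{E}$ with first index $i$, and $d'_j$ the number with second index $j$. The
pairs with first index $i$ are $(i,1),\ldots,(i,d_i)$. Therefore
\begin{equation}\label{e_edge}
\lambda_i\mu_j\geq\lambda_i\mu_{d_i}\geq d_i\,\zeta^2\qquad\mbox{for }(i,j)\in\mathcal{E}.
\end{equation}
We create one column for each pair $(i,j)\in\mathcal{E}$. For item 1 let $\hB=\hA$ and
$$\widehat A_{(i,j)}\equiv\sqrt{\frac{\lambda_i}{4d_i}}\ e_i+\sqrt{\frac{\lambda_j}{4d'_j}}\ e_j.$$
The inequality $(x+y)(x+y)^T\preceq2xx^T+2yy^T$ implies $\hA\hA^T\preceq\bLambda$. For item 2 let
$$\widehat A_{(i,j)}\equiv\sqrt{\frac{\lambda_i}{4d_i}}\ e_i,\qquad
\widehat B_{(i,j)}\equiv\sqrt{\frac{\mu_j}{4d'_j}}\ e_j.$$
In both cases, $\hA$ and $\hB$ are dominated by $\lambda$ and $\mu$. Only the column with label
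$(i,j)$ contributes to position $(i,j)\in\mathcal{E}$ of $\hA\hB^T$. By (\ref{e_edge}),
$$\bigl((\hA\hB^T)_{ij}\bigr)^2=\frac{\lambda_i\mu_j}{16\,d_i\,d'_j}\geq\frac{\zeta^2}{16\,d'_j}.$$

An outer product of a column of $\hA$ and a column of $\hB$ has at most four non-zero elements.
Suppose $\widehat{\bW}$ has fewer than $|\mathcal{E}|/8$ non-zero elements. Then
$\hA\widehat{\bW}\hB^T$ vanishes at more than half of the positions in $\mathcal{E}$. For some
$j$, it thus vanishes at more than $d'_j/2$ positions $(i,j)\in\mathcal{E}$, and
$$\|\hA(\widehat{\bW}-\bI)\hB^Te_j\|_2^2>\zeta^2/32>\epsilon^2.$$
Lemma~\ref{l_pad} completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t_lower}}
Let $\zeta$ and $\mathcal{E}$ be as in item 1 of Lemma~\ref{l_graph}, and let
$(i,j)\in\mathcal{P}(\lambda,\lambda,\zeta)$. If $j>i$, then $(j,i)\in\mathcal{E}$. If $j=i$, then
$\lambda_i\geq\zeta^2$. Hence
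$|\mathcal{P}(\lambda,\lambda,\zeta)|\leq2|\mathcal{E}|+g(\lambda,\zeta)$. With Lemma~\ref{l_index}
and $g(\lambda,\zeta)\leq g(\lambda,\epsilon)$ we get
$$h(\lambda,\epsilon)\leq36\,h(\lambda,\zeta)\leq72\,\bigl(|\mathcal{E}|+g(\lambda,\epsilon)\bigr)
\leq1368\,\max\left\{\frac{|\mathcal{E}|}{8},\ \frac{g(\lambda,\epsilon)}{11}\right\}.$$
Take the matrix from Lemma~\ref{l_graph} or from Lemma~\ref{l_star}, according to which term
attains the maximum.

\subsubsection*{Proof of item 2 in Theorem~\ref{t_prod}}
Transposing (\ref{e_prod}) if necessary, assume
$h(\lambda,\mu,\epsilon)\geq h(\mu,\lambda,\epsilon)$. With $\mathcal{E}$ as in item 2 of
Lemma~\ref{l_graph}, Lemma~\ref{l_index} gives
$$H(\lambda,\mu,\epsilon)\leq72\,h(\lambda,\mu,\zeta)\leq
72\,\bigl(|\mathcal{E}|+g(\lambda,\epsilon)\bigr),$$
and we conclude as above.

\subsection{Proof of Theorem~\ref{t_free}}\label{s_pfree}
Item 2 is Lemma~\ref{l_star}. For item 1, assume $\|\bA\|_2=1$, and set $\nu\equiv\epsilon^2/4$
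and $\bR\equiv(\bA\bA^T+\nu\bI)^{-1/2}$. With $\omega=2$, the family $2\,\bR A_tA_t^T\bR$ has cost
$4\sum_i\lambda_i/(\lambda_i+\nu)\leq16\,g(\lambda,\epsilon)$. Theorem~\ref{t_sim} yields a matrix
$\bX=\bA\bW\bA^T$ with at most $C_0\,g(\lambda,\epsilon)$ non-zero weights and
$\bA\bA^T-\bX\preceq\frac12(\bA\bA^T+\nu\bI)$, that is, $\bA\bA^T\preceq2\bX+\nu\bI$.

Let $\bC$ contain the columns with non-zero weights, and set $\bP\equiv\bC\bC^\dagger$. From
$(\bI-\bP)\bX=\mathbf{0}$ follows $\|(\bI-\bP)\bA\|_2\leq\sqrt\nu=\epsilon/2$. Hence
$$\bA\bA^T-\bC\bW_{opt}\bC^T=\bA\bA^T-\bP\bA\bA^T\bP=(\bI-\bP)\bA\bA^T+\bP\bA\bA^T(\bI-\bP)$$
has two-norm at most $\epsilon$.

\subsection{Proof of Corollary~\ref{c_hilbert}}\label{s_philbert}
The supremum in question is the operator norm of $T-\sum_tw_t\,Z(x_t)\otimes Z(x_t)$.
Draw $x_1,x_2,\ldots$ independently from $\rho$, and set
$T_n\equiv\frac1n\sum_{t\leq n}Z(x_t)\otimes Z(x_t)$. By the strong law of large numbers in the
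separable Banach space of trace class operators, $T_n\to T$ in the trace norm almost surely.
Fix such an outcome.

The $\ell_1$ distance between the ordered eigenvalues of two positive operators is at most the
trace norm of their difference (the Lidskii--Mirsky inequality). So the profiles
$\lambda^{(n)}$ of $T_n$, extended by zeros, converge to $\lambda$ in $\ell_1$. From
$$|\lambda_i^{(n)}\lambda_j^{(n)}-\lambda_i\lambda_j|\leq
|\lambda_i^{(n)}-\lambda_i|+\lambda_i\,\|\lambda^{(n)}-\lambda\|_\infty$$
follows $h(\lambda^{(n)},\epsilon/2)\to h(\lambda,\epsilon/2)\leq4\,h(\lambda,\epsilon)$.
Choose $n$ so large that $h(\lambda^{(n)},\epsilon/2)\leq8\,h(\lambda,\epsilon)$ and
$\|T_n-T\|\leq\epsilon\sigma_1^2/3$.

Apply Theorem~\ref{t_upper} with accuracy $\epsilon/2$ to the columns $Z(x_t)/\sqrt n$,
expressed in an orthonormal basis of their span, and divide the weights by $n$. They now
sum to one, at most $16\,C_0\,h(\lambda,\epsilon)$ of them are non-zero, and the error is at most
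$$\frac\epsilon2\,\|T_n\|+\|T_n-T\|\leq
\Bigl(\frac\epsilon2\cdot\frac43+\frac\epsilon3\Bigr)\sigma_1^2=\epsilon\,\sigma_1^2.$$

\end{document}
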